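\documentclass{article}
\usepackage{parskip}
\usepackage[margin=70pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\E}{\operatorname{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ind}{\mathbf 1}
\theoremstyle{plain}
\newtheorem{prp}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Gaussian and stable limits for linear functionals of random processes with space varying long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Characiejus and Ra\v ckauskas proved a central limit theorem in $L^2(\mu)$ for linear processes with coefficients $(j+1)^{-d(t)}$, $1/2<d(t)<1$, when a weighted norm $R$ of the i.i.d.\ innovations is square integrable. We determine how far it extends to a fixed linear functional of the partial sums. If $R$ has $2+\delta$ moments, every non-trivial functional is asymptotically normal. If $\E R^2e^{\rho(\ln^+R)}<\infty$ with $\rho$ concave and non-decreasing, all limit laws are Gaussian provided that $\int^\infty\rho(v)v^{-2}\,\mathrm dv=\infty$. Whenever this integral converges, there are examples with linear $d$ whose limit is symmetric stable of any index $\alpha\in(0,2)$. We also find the sharp threshold for the normalizations that allow a non-Gaussian limit.
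\end{abstract}

\section{Introduction}

For a real linear process with i.i.d.\ centred innovations of finite variance, memory changes the size of the partial sums but not their limit law. By Ibragimov's theorem \cite[Theorem 18.6.5]{IL}, the standardized partial sums are asymptotically normal as soon as their variance tends to infinity. Background on long memory can be found in Giraitis, Koul and Surgailis \cite{GKS}.

A sequence of random functions can have different memory in different directions. Characiejus and Ra\v ckauskas \cite{CR13} studied the model
\begin{equation}\label{model}
X_k(t)=\sum_{j=0}^\infty(j+1)^{-d(t)}\varepsilon_{k-j}(t),\qquad t\in S,
\end{equation}
where the $\varepsilon_k$ are i.i.d.\ centred processes on a measure space $(S,\mathcal S,\mu)$. For $1/2<d(t)<1$ they proved that $n^{d(\cdot)-3/2}\sum_{k=1}^nX_k$ converges weakly in $L^2(\mu)$ to a Gaussian process $\mathcal G$. Their two integrability conditions together say that $\E R^2<\infty$, where $R=R_0$ and
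\[
R_k^2=\int_S\frac{\varepsilon_k^2}{(1-d)^2(2d-1)}\,\mathrm d\mu
=\int_S\frac{\varepsilon_k^2}{(1-d)^2}\,\mathrm d\mu+2\int_S\frac{\varepsilon_k^2}{(1-d)(2d-1)}\,\mathrm d\mu .
\]

The normalization acts pointwise, so the theorem tests the partial sums against functions that change with $n$. Consider instead a fixed $f\in L^2(\mu)$ and
\[
Z_n=\sum_{k=1}^n\langle X_k,f\rangle,\qquad s_n^2=\E Z_n^2 .
\]
The spatial integral of the partial sums is the basic example. If the level sets of $d$ are null, the theorem gives only a degenerate limit for $Z_n$ (Remark~\ref{rem:deg}). Ibragimov's theorem does not apply either, because $\langle X_k,f\rangle$ is a superposition of infinitely many linear processes. We ask whether the result of \cite{CR13} can be improved so as to give asymptotic normality of $Z_n$.

Under $\E R^2<\infty$ alone it cannot: $Z_n$ may even have a Cauchy limit. To measure what is missing, call $\rho\colon[0,\infty)\to[0,\infty)$ a \emph{gauge} if it is continuous, concave and non-decreasing, and consider the condition
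\begin{equation}\label{mom}
\E\bigl[R^2\exp\rho(\ln^+R)\bigr]<\infty .
\end{equation}
The ratio $\rho(v)/v$ is non-increasing, so every gauge falls into one of three cases. For $1/2<d<1$ and every $f$ for which $Z_n$ does not vanish identically, we prove the following.
\begin{enumerate}[(1)]
\item If $\lim\rho(v)/v>0$, then \eqref{mom} implies $Z_n/s_n\Rightarrow N(0,1)$.
\item If $\rho(v)=o(v)$ and $\int_1^\infty\rho(v)v^{-2}\,\mathrm dv=\infty$, then \eqref{mom} implies this convergence along a subsequence. Hence a limit law of the whole sequence, under any normalization, must be Gaussian. There are models in which no normalization gives asymptotic normality.
\item If $\int_1^\infty\rho(v)v^{-2}\,\mathrm dv<\infty$, then for each $\alpha\in(0,2)$ there is a model satisfying \eqref{mom} in which the whole sequence of normalized spatial integrals converges to a symmetric $\alpha$-stable law.
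\end{enumerate}
There is a second threshold, for the normalization. If $\E R^2<\infty$, then $s_n=n^{H_f+o(1)}$ with an explicit exponent $H_f$. A non-Gaussian limit of $(Z_n-a_n)/b_n$ is possible only if $b_n\le n^{H_f}\exp(-c\sqrt{\ln n})$ for some $c>0$ and all large $n$, and for each $c>0$ there is an example with equality. In all our examples $S$ is an interval, $d(t)=t$ and $f=1$. Only the law of the innovations varies.

Earlier limit theorems for Hilbert space valued linear processes cover summable operator norms (Merlev\`ede, Peligrad and Utev \cite{MPU}) and long memory under operator normalization (Ra\v ckauskas and Suquet \cite{RS}, Characiejus and Ra\v ckauskas \cite{CR14}, D\"uker \cite{D}). Li, Robinson and Shang \cite{LRS} use a scalar normalization when the strongest memory is carried by a finite-dimensional subspace. D\"uker, Ruiz-Medina and Zoubouloglou \cite{DRZ} treat functions of Gaussian sequences and assume that the leading exponent of each output coordinate is attained. Our concern is the case in which the leading exponent is not attained.

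For superpositions of independent linear processes with freely chosen coefficients, the central limit theorem can fail (Herrndorf \cite{H}), and Voln\'y, Woodroofe and Zhao \cite{VWZ} gave a Lindeberg type criterion for its conditional version. Stable limits under finite variance are known for aggregated autoregressions (Philippe, Puplinskait\.e and Surgailis \cite{PPS}) and for supOU processes (Grahovac, Leonenko and Taqqu \cite{GLT}). In \eqref{model} the coefficients are prescribed, and our stable limits come from cancellation between nearby points of $S$. We know of no earlier version of either threshold.

Section~\ref{sec:pre} encodes the law of $Z_n$ in a function that is bounded and holomorphic in a half-plane. Section~\ref{sec:clt} contains the positive results and Section~\ref{sec:ex} the examples.

\section{Some preliminaries}\label{sec:pre}

Throughout, $\mu$ is $\sigma$-finite, $L^2(\mu)$ is separable, $d\colon S\to(1/2,1)$ is measurable, the $\varepsilon_k$ are i.i.d.\ centred measurable processes, and $\E R^2<\infty$. Degenerate laws count as Gaussian. The letter $C$ denotes constants that may depend on the model and on $f$.

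Define a random signed measure on $(1/2,1)$ by $\nu(A)=\langle\varepsilon_0,f\ind_{\{d\in A\}}\rangle$. If $\nu=0$ almost surely, then $Z_n=0$. Otherwise we call $f$ \emph{non-trivial} and put
\[
d_f=\inf\bigl\{x:\E\nu((1/2,x])^2>0\bigr\}\in[1/2,1),\qquad H_f=3/2-d_f .
\]
Almost surely the distribution function of $\nu$ vanishes at all rational $x<d_f$, so $\nu$ vanishes on $(1/2,d_f)$. We may therefore replace $f$ by $f\ind_{\{d\ge d_f\}}$ without changing $Z_n$.

\begin{remark}\label{rem:deg}
After this replacement $n^{d_f-d}f\to f\ind_{\{d=d_f\}}$ in $L^2(\mu)$. The theorem of \cite{CR13} thus gives $n^{-H_f}Z_n\Rightarrow\langle\mathcal G,f\ind_{\{d=d_f\}}\rangle$. This settles our question when $d$ takes finitely many values. When $\mu(d=d_f)=0$, the limit is zero.
\end{remark}

Let $d_0\in[1/2,1)$ be any number such that $f=0$ on $\{d<d_0\}$, and put $\beta=1-d_0$ and $H=1/2+\beta$. As in \cite{CR13}, we write $Z_n=\sum_{j\le n}\xi_{n,j}$, a mean square convergent series of independent terms, where
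\[
\xi_{n,j}=\langle\varepsilon_j,z_{n,j}(d)f\rangle,\qquad z_{n,j}(p)=\sum_{k=\max(1,j)}^n(k-j+1)^{-p}\le\frac{n^{1-p}}{1-p}.
\]
In particular,
\begin{equation}\label{xi}
|\xi_{n,j}|\le Cn^\beta R_j .
\end{equation}
Equip $\Omega\times(-\infty,1)$ with the measure $Q=P\otimes\mathrm ds$, and let $\|\cdot\|$ be the norm of the complex space $L^2(Q)$. Put $\Xi_n(\omega,s)=\langle\varepsilon_0,z_{n,j}(d)f\rangle$ for $j-1\le ns<j$. For measurable $F\ge0$,
\begin{equation}\label{sum}
\sum_{j\le n}\E F(\xi_{n,j},R_j)=n\int F(\Xi_n,R)\,\mathrm dQ .
\end{equation}
The continuous analogue of $z_{n,j}(p)$ is
\[
g_p(s)=\frac{(1-s)^{1-p}-(-s)_+^{1-p}}{1-p},\qquad s<1 .
\]
For $z\in\mathbb C$ define a function $\Phi(z)$ of $(\omega,s)$ by
\[
\Phi(z)=\int_Se^{-z(d(t)-d_0)}g_{d(t)}(s)f(t)\varepsilon_0(t)\,\mu(\mathrm dt).
\]

\begin{prp}\label{prp:phi}
The map $\Phi$ is entire, both pointwise $Q$-almost everywhere and with values in $L^2(Q)$, and
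\begin{equation}\label{bdd}
\int_{-\infty}^1\bigl(|\Phi(z)|^2+|\Phi'(z)|^2\bigr)\,\mathrm ds\le CR^2,\qquad\re z\ge0 .
\end{equation}
If $x\ge0$ and $n=\lceil e^x\rceil$, then
\begin{equation}\label{disc}
\|n^{-\beta}\Xi_n-\Phi(x)\|\le Ce^{-\beta x}.
\end{equation}
\end{prp}
\begin{proof}
We have $0\le g_p\le1/(1-p)$, and $g_p(s)\le|s|^{-p}$ for $s<0$. Hence $\int g_p^2\,\mathrm ds\le3(1-p)^{-2}(2p-1)^{-1}$. Since $0\le d-d_0\le1/2$ where $f\ne0$, the Cauchy--Schwarz inequality gives $\int|\Phi^{(k)}(z)|^2\,\mathrm ds\le CR^2$ for all $k\ge0$ and $\re z\ge0$. This proves the first assertions.

Let $j-1\le ns<j$. We have $n^{1-p}g_p(s)=\sum_{k=1}^n\int_{k-1}^k(v-ns)^{-p}\ind_{\{v>ns\}}\,\mathrm dv$. Compare the $k$th integral with the $k$th term of $z_{n,j}(p)$, and write $l=k-j$. For $l<0$ both are zero. For $l=0,1$ both lie in $[0,1/(1-p)]$. For $l\ge2$ they differ by at most $(l-1)^{-p}-(l+1)^{-p}\le2(l-1)^{-3/2}$. So there is a fixed summable sequence $c_l\ge0$ with
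\[
|z_{n,j}(p)-n^{1-p}g_p(s)|\le\frac1{1-p}\sum_{k=1}^nc_{k-j}.
\]
As $n^{-1}\sum_j(\sum_{k=1}^nc_{k-j})^2\le(\sum_lc_l)^2$, the Cauchy--Schwarz inequality yields $\|\Xi_n-n^\beta\Phi(\ln n)\|\le C$. Now \eqref{disc} follows from $0\le\ln n-x\le e^{-x}$ and the bound on $\Phi'$.
\end{proof}

We use three classical facts. The first two can be found in Ransford \cite{Ra}, and the third follows from the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{Ho}.
\begin{enumerate}[(F1)]
\item If $F$ is holomorphic with values in a Hilbert space, then $\ln\|F\|$ is subharmonic. If $\|F\|\le B$ in a slit half-plane and $\|F\|\le A\le B$ on the slit, whose harmonic measure is $\varpi$, then $\|F\|\le A^{\varpi}B^{1-\varpi}$ (the two-constants theorem).
\item A subharmonic function in a quadrant that is at most $C(1+|z|)$, and has non-positive upper limits at all finite boundary points, is non-positive (the Phragm\'en--Lindel\"of principle).
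\item A compactly supported signed measure whose Laplace transform is $O(e^{-\lambda\re z})$ on $\re z\ge0$ is supported in $[\lambda,\infty)$.
\end{enumerate}

The next proposition shows that each direction has a Hurst exponent, in spite of possible cancellations.

\begin{prp}\label{prp:growth}
If $f$ is non-trivial and $d_0=d_f$, then $\ln\|\Phi(x)\|=o(x)$ as $x\to+\infty$. Consequently $s_n=n^{H_f+o(1)}$.
\end{prp}
\begin{proof}
Let $\phi(z)=\int e^{-z(p-d_0)}(1-p)^{-1}\nu(\mathrm dp)$ and write $\|\cdot\|_P$ for the norm of $L^2(P)$. The function $\phi$ is entire, and $\|\phi\|_P,\|\phi'\|_P\le B$ on $\re z\ge0$ for some $B$. For $0<s<1$ we have $\Phi(x)=(1-s)^\beta\phi(x+\ln(1-s))$. Since $2\beta+1\le2$, it follows that for $0<\gamma<1$
\[
\|\Phi(x)\|^2\ge e^{-2\gamma x}\int_{(1-\gamma)x}^x\|\phi(y)\|_P^2\,\mathrm dy .
\]
The norm $\|\Phi(x)\|$ is bounded. So if the first assertion fails, then $\|\Phi(x_k)\|\le e^{-2\gamma x_k}$ for some $\gamma\in(0,1)$ and $x_k\to\infty$. Let $A_k$ be the maximum of $\|\phi\|_P$ on $[(1-\gamma)x_k,x_k]$. For large $k$ we have $\|\phi\|_P\ge A_k/2$ on a subinterval of length $A_k/(2B)$. Therefore $A_k^3\le8Be^{-2\gamma x_k}$, and eventually $A_k\le Be^{-\gamma x_k/2}$.

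Let $\varpi$ be the harmonic measure of $[1-\gamma,1]$ in $\{\re z>0\}\setminus[1-\gamma,1]$. By (F1),
\[
\|\phi(z)\|_P\le B\exp\bigl(-\tfrac\gamma2x_k\varpi(z/x_k)\bigr),\qquad\re z>0 .
\]
The function $\varpi$ is positive and vanishes on the imaginary axis. By reflection and Hopf's lemma, $\varpi(z)=c\re z+O(|z|^2)$ near $0$ with $c>0$. Letting $k\to\infty$, we obtain $\|\phi(z)\|_P\le Be^{-\lambda\re z}$ with $\lambda=c\gamma/2$.

Apply (F3) to $\E[Y\phi(z)]$, where $Y\in L^2(P)$ is real. It gives $\E[Y\nu((1/2,x])]=0$ for all such $Y$ and all $x<\min(d_f+\lambda,1)$. This contradicts the definition of $d_f$.

Finally, \eqref{sum} and \eqref{disc} give $s_n=n^{1/2}\|\Xi_n\|=n^H(\|\Phi(\ln n)\|+O(n^{-\beta}))$.
\end{proof}

For symmetric innovations, $\Phi$ also describes the characteristic function of $Z_n$. For real $x\ge0$ and $\tau$ put
\begin{equation}\label{Lambda}
\Lambda(x,\tau)=e^x\int\bigl[1-\cos(\tau e^{-x/2}\Phi(x))\bigr]\,\mathrm dQ=2\bigl\|e^{x/2}\sin(\tau e^{-x/2}\Phi(x)/2)\bigr\|^2 .
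\end{equation}

\begin{prp}\label{prp:cf}
Let $\varepsilon_0$ be symmetric and $n=\lceil e^x\rceil$. Then, as $x\to\infty$,
\[
\sup_{|\tau|\le e^{\beta x/2}}\bigl|\E\exp(i\tau n^{-H}Z_n)-e^{-\Lambda(x,\tau)}\bigr|\to0 .
\]
\end{prp}
\begin{proof}
The characteristic function equals $\prod_j(1-q_j)$, where $q_j=\E[1-\cos(\tau n^{-H}\xi_{n,j})]$. By \eqref{xi}, $0\le q_j\le C\tau^2/n\to0$ uniformly. Hence the product is $\exp(-(1+o(1))\sum_jq_j)=\exp(-\sum_jq_j)+o(1)$. By \eqref{sum},
\[
\sum_jq_j=2\bigl\|n^{1/2}\sin(\tau n^{-1/2}n^{-\beta}\Xi_n/2)\bigr\|^2 .
\]
The derivatives of $r\sin(v/r)$ with respect to $v$ and $\ln r$ are bounded by $1$ and $2|v|$. So by \eqref{disc} the square roots of $\sum_jq_j$ and $\Lambda(x,\tau)$ differ by at most $C|\tau|e^{-\beta x}\to0$. It remains to note that $v\mapsto e^{-v^2}$ is Lipschitz.
\end{proof}

\section{The central limit theorem for linear functionals}\label{sec:clt}

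Below, $a_n\in\mathbb R$ and $b_n>0$ are arbitrary sequences.

\begin{prp}\label{prp:main}
Suppose that $1/2<d<1$, $\E R^2<\infty$ and $f\in L^2(\mu)$ is non-trivial.
\begin{enumerate}[(i)]
\item If $\E R^{2+\delta}<\infty$ for some $\delta>0$, then $Z_n/s_n\Rightarrow N(0,1)$.
\item If \eqref{mom} holds for a gauge with $\int_1^\infty\rho(v)v^{-2}\,\mathrm dv=\infty$, then $Z_n/s_n\Rightarrow N(0,1)$ along a subsequence. Consequently, if $(Z_n-a_n)/b_n\Rightarrow Z$ as $n\to\infty$, then $Z$ is Gaussian.
\item If $(Z_n-a_n)/b_n\Rightarrow Z$ as $n\to\infty$ and $Z$ is not Gaussian, then there is $c>0$ such that
\[
b_n\le n^{H_f}\exp(-c\sqrt{\ln n})\quad\text{for all large }n .
\]
\end{enumerate}
\end{prp}

\begin{remark}
Let $\rho(v)=v/(\ln v)^\gamma$ for large $v$, with $\gamma>0$. Then \eqref{mom} asks that $R^{2+1/(\ln\ln R)^\gamma}$ be integrable where $R$ is large. Part (ii) applies for $\gamma\le1$, while Proposition~\ref{prp:ex} gives stable limits for every $\gamma>1$. The integral in (ii) is the logarithmic integral of the theory of quasi-analyticity (see Koosis \cite{K}), and the proof uses a harmonic majorant of the kind common in that theory.
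\end{remark}

\begin{proof}[Proof of Proposition \ref{prp:main}]
Take $d_0=d_f$, so that $H=H_f$. The proof has four steps:
\begin{enumerate}[(a)]
\item we express Lindeberg's condition through $\Phi$ and obtain (i);
\item we locate sample sizes at which that condition holds and obtain (ii);
\item we show that if (iii) fails, then $\Phi$ is almost constant near certain points;
\item we deduce that $Z$ is then stable of index $2$.
\end{enumerate}

\emph{Step (a).} Put $\Phi_L=\Phi\ind_{\{R>e^{L/4}\}}$ and $n=\lceil e^L\rceil$. Fix $\epsilon>0$. By \eqref{xi} and Proposition~\ref{prp:growth}, for large $L$ the inequality $|\xi_{n,j}|>\epsilon s_n$ implies $R_j>e^{L/4}$. Hence \eqref{sum} and \eqref{disc} give
\[
\Bigl(s_n^{-2}\sum_j\E\xi_{n,j}^2\ind_{\{|\xi_{n,j}|>\epsilon s_n\}}\Bigr)^{1/2}\le\frac{\|\Phi_L(L)\|+O(e^{-\beta L})}{\|\Phi(L)\|+O(e^{-\beta L})}.
\]
Since $\|\Phi(L)\|=e^{o(L)}$, Lindeberg's theorem yields $Z_n/s_n\Rightarrow N(0,1)$ along any sequence $L\to\infty$ for which
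\begin{equation}\label{lind}
\|\Phi_L(L)\|/\|\Phi(L)\|\to0 .
\end{equation}
Under \eqref{mom}, inequality \eqref{bdd} and the concavity of $\rho$ give
\begin{equation}\label{tail}
\|\Phi_L(z)\|\le Ce^{-\rho(L/4)/2}\le Ce^{-\rho(L)/8},\qquad\re z\ge0 .
\end{equation}
For $\rho(v)=\delta v$ this proves \eqref{lind} as $L\to\infty$, and (i) follows.

\emph{Step (b).} Now $\rho$ is unbounded. Multiply $f$ by a constant so that $h=\ln\|\Phi\|\le0$ on $\re z\ge0$. Put $h_L=\ln\|\Phi_L\|$. By \eqref{tail}, $h_L\le\min(h,-\rho(L)/10)$ on the half-plane when $L$ is large. Define an absolute constant $c>0$ by letting $4c$ be the mean of $|\arg z|/(5\pi)$ over the circle $|z-1|=1/2$.

Take a large $x_1$ and set
\[
\lambda(x)=1-c\int_{x_1}^{\max(x,x_1)}\rho(v)v^{-2}\,\mathrm dv,\qquad x\ge0 .
\]
By hypothesis $\lambda(x)\to-\infty$. So $h(x)+x\lambda(x)$ attains its maximum $M$ over $[0,\infty)$ at some point $L$. By Proposition~\ref{prp:growth},
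\[
x_1/2\le h(x_1)+x_1\le M\le L\lambda(L)\le L .
\]
Thus $L\ge x_1/2$, $M>0$ and $0<\lambda(L)\le1$. We claim that
\begin{equation}\label{gap}
h_L(L)-h(L)\le-c\rho(L).
\end{equation}

We may assume $\Phi_L\not\equiv0$. The function $w(z)=h_L(z)+\lambda(L)\re z-M$ is subharmonic, and $w(L)$ is the left-hand side of \eqref{gap}. We have $w(z)\le|z|$ on the half-plane and $w\le-\rho(L)/10$ on the imaginary axis. For real $x\ge0$, the definition of $M$ gives $w(x)\le x(\lambda(L)-\lambda(x))$. This is non-positive for $x\le L$. For $x\ge L$ it is at most $c\rho(L)(x/L)\ln(x/L)$, because $\rho(v)/v$ is non-increasing. So
\[
w(x)\le c\rho(L)(x/L)^{3/2},\qquad x\ge0 .
\]
The function
\[
\bar w(re^{i\theta})=\rho(L)\Bigl[\sqrt2\,c\Bigl(\frac rL\Bigr)^{3/2}\sin\Bigl(\frac{3\pi}4-\frac{3|\theta|}2\Bigr)-\frac{|\theta|}{5\pi}\Bigr]
\]
is harmonic in each of the quadrants $0<\pm\theta<\pi/2$ and is at least $-\rho(L)/10$ there. It equals $c\rho(L)(r/L)^{3/2}$ for $\theta=0$ and $-\rho(L)/10$ for $\theta=\pm\pi/2$. Hence (F2) applies to $w-\bar w$ in each quadrant, and $w\le\bar w$ on the half-plane. Averaging over the circle $|z-L|=L/2$, we get
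\[
w(L)\le\rho(L)\bigl[\sqrt2\,(3/2)^{3/2}c-4c\bigr]\le-c\rho(L),
\]
which is \eqref{gap}. Letting $x_1\to\infty$, we obtain a sequence satisfying \eqref{lind}. The last assertion of (ii) follows from the convergence of types theorem.

\emph{Step (c).} Replace $\varepsilon_k$ by $\varepsilon_k-\varepsilon_k'$, with independent copies $\varepsilon_k'$. This preserves $d_f$, and the new limit is non-Gaussian by Cram\'er's theorem. So we may assume that $\varepsilon_0$ is symmetric and $Z_n/b_n\Rightarrow Z$. Let $\varphi$ be the characteristic function of $Z$. The sequence $\psi_n=b_n/n^H$ is bounded, because $s_n\le Cn^H$ and $Z$ is non-degenerate.

Suppose that the bound in (iii) fails for every $c>0$. Then $\ln^+(1/\psi_{n'})=o(\sqrt{\ln n'})$ along some sequence $n'\to\infty$. For each $n'$ choose $n\ge n'$ with $\psi_n\ge\frac12\sup_{m\ge n'}\psi_m$. Write $L=\ln n$ and $\psi=\psi_n$. Then
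\begin{equation}\label{record}
\psi_m\le2\psi\quad(m\ge n),\qquad\ln^+(1/\psi)=o(\sqrt L).
\end{equation}
All limits below are taken along this sequence of $n$.

By tightness there is $\tau_0>0$ such that $\E\exp(i\tau Z_m/b_m)\ge2/3$ for all $m$ and $|\tau|\le2\tau_0$. By \eqref{record} and Proposition~\ref{prp:cf}, for large $n$ we have $\Lambda(x,\tau/\psi)\le1$ whenever $x\ge L$ and $|\tau|\le\tau_0$. Average over $\tau\in[0,\tau_0]$ and use $1-(\sin v)/v\ge\min(1,v^2)/7$. This gives
\begin{equation}\label{trunc}
\int\min\bigl(\psi^2e^x,\Phi(x)^2\bigr)\,\mathrm dQ\le C\psi^2,\qquad x\ge L .
\end{equation}

Fix $\ell>0$. Let $G$ be the set of $(\omega,s)$ for which $\{x\ge L+\ell:\Phi(x)^2>\psi^2e^x\}$ has Lebesgue measure at most $1$. By \eqref{trunc}, $Q(\Phi(x)^2>\psi^2e^x)\le Ce^{-x}$. Integrating in $x$, we obtain
\begin{equation}\label{bad}
Q(G^c)\le Ce^{-L-\ell}
\end{equation}
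with $C$ independent of $\ell$. Put $V=\Phi\ind_G$ and $A=\max(\psi,\sup_{x\ge L}\|V(x)\|)$.

In $\{\re z>0\}\setminus[L,\infty)$ the harmonic measure of the imaginary axis is
\[
\frac2\pi\re\arccos\frac zL=\frac2\pi\arccos\frac{|z+L|-|z-L|}{2L}.
\]
Within distance $r<L$ of $[L,\infty)$ it is at most $\frac2\pi\arccos(1-r/L)\le\sqrt{r/L}$. Let $B$ bound both $\|\Phi\|$ on the half-plane and the sequence $\psi_m$. By (F1) and \eqref{record}, for each fixed $r$ we have
\[
\|V(z)\|\le A(B/\psi)^{\sqrt{r/L}}=(1+o(1))A
\]
within distance $r$ of $[L,\infty)$. As $r$ is arbitrary, Cauchy's estimate shows that $\sup_{x\ge L}\|V'(x)\|=o(A)$.

Next let $x\ge L$ and $I=[x,x+\ell+2]$. At each point of $G$, the set of $y\in I$ with $\Phi(y)^2\le\psi^2e^y$ has measure at least $1$. Therefore, on $G$,
\[
|\Phi(x)|\le\Bigl(\int_I\min(\psi^2e^y,\Phi(y)^2)\,\mathrm dy\Bigr)^{1/2}+\int_I|\Phi'(y)|\,\mathrm dy .
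\]
Taking norms and using \eqref{trunc}, we get $\|V(x)\|\le C(\ell+2)^{1/2}\psi+o(A)$ uniformly in $x\ge L$. Hence $A=O(\psi)$, and
\begin{equation}\label{flat}
\|V(L+y)-V(L)\|=o(\psi)\quad\text{for each fixed }y\ge0 .
\end{equation}

\emph{Step (d).} Fix $\tau\in\mathbb R$ and an integer $N\ge1$, and put $y=\ln N$. By \eqref{Lambda}, the quantities $\Lambda(L+y,\tau/\psi)$ and $N\Lambda(L,N^{-1/2}\tau/\psi)$ are given by the same expression, with $\Phi(L+y)$ in the first and $\Phi(L)$ in the second. By \eqref{bad} and \eqref{flat}, their square roots differ by at most
\[
\frac{|\tau|}\psi\|V(L+y)-V(L)\|+3\bigl(e^{L+y}Q(G^c)\bigr)^{1/2}\le o(1)+Ce^{(y-\ell)/2}.
\]
Since $\ell$ is arbitrary, the difference tends to zero. Pass to a subsequence along which $\psi_{Nn}/\psi\to r_N\in[0,2]$. Proposition~\ref{prp:cf} then gives
\[
\varphi(\tau/\sqrt N)^N=\varphi(r_N\tau),\qquad\tau\in\mathbb R .
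\]
This holds for every $N$, so the non-degenerate law of $Z$ is strictly stable of some index $\alpha\in(0,2]$, and $r_N=N^{1/\alpha-1/2}$. The bound $r_N\le2$ forces $\alpha=2$. This contradiction proves (iii).
\end{proof}

\section{Non-Gaussian limits}\label{sec:ex}

Each part of the next proposition shows that the corresponding part of Proposition~\ref{prp:main} is sharp.

\begin{prp}\label{prp:ex}
Let $S=[d_0,d_1]$ with $1/2<d_0<d_1<1$, let $\mu$ be Lebesgue measure, $d(t)=t$ and $f=1$. Put $H=3/2-d_0$. In each of the following cases there are symmetric innovations with $\E\sup_t\varepsilon_0^2(t)<\infty$ that have the stated properties.
\begin{enumerate}[(i)]
\item Given a gauge with $\rho(v)=o(v)$: condition \eqref{mom} holds, and $(Z_n-a_n)/b_n$ does not converge to $N(0,1)$ for any $a_n$ and $b_n$.
\item Given $\alpha\in(0,2)$ and a gauge with $\int_1^\infty\rho(v)v^{-2}\,\mathrm dv<\infty$: condition \eqref{mom} holds, $\varepsilon_0$ has $C^\infty$ paths, and for some $b_n$ with $b_n/n^H$ slowly varying,
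\[
\E\exp(i\tau Z_n/b_n)\to e^{-|\tau|^\alpha}\quad\text{as }n\to\infty,\qquad\tau\in\mathbb R .
\]
\item Given $c>0$: we have $H_f=H$, and $n^{-H}\exp(c\sqrt{\ln n})Z_n$ converges to a non-Gaussian law as $n\to\infty$.
\end{enumerate}
\end{prp}

\begin{remark}
All these models satisfy the assumptions of \cite{CR13}. In (ii) the partial sums are therefore asymptotically Gaussian at each point and, after pointwise normalization, in $L^2(\mu)$. Their integral over $S$ is nevertheless asymptotically $\alpha$-stable.
\end{remark}

\begin{proof}[Proof of Proposition \ref{prp:ex}]
Here $\beta<1/2$, $R\le C\sup_t|\varepsilon_0(t)|$, and $g_t(s)\le C\min(1,|s|^{-d_0})$ for $t\in S$. The symbol $\pm$ stands for an independent symmetric random sign.

\emph{Proof of (i).} We superpose rare large innovations on lacunary scales, an idea that goes back at least to Herrndorf \cite{H}. For $k\ge1$ put $\delta_k=10^{-k}(d_1-d_0)$, $J_k=[d_0+\delta_k,d_0+2\delta_k]$ and
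\[
e_k(t)=\delta_k^{-1}n_k^{1/2-3\delta_k+t-d_0}\ind_{J_k}(t).
\]
Let $\varepsilon_0=\pm e_k$ with probability $1/n_k$, and $\varepsilon_0=0$ with the remaining probability. Note that $\sup|e_k|\le\delta_k^{-1}n_k^{1/2-\delta_k}$ and $\int|e_k|\le n_k^{1/2-\delta_k}$. Starting from $n_0=1$, choose the integers $n_k$ so large that $R\le n_k$ when $\varepsilon_0=\pm e_k$, and
\[
n_k^{\delta_k}\ge2^kn_{k-1},\qquad\delta_k^{-2}n_k^{-2\delta_k}e^{\rho(\ln n_k)}\le2^{-k}.
\]
This is possible because $\rho(v)=o(v)$. Then \eqref{mom} holds and $\E\sup_t\varepsilon_0^2(t)<\infty$.

Consider $\Lambda(\ln n_k,\tau n_k^{3\delta_k})$. The values $\pm e_l$ with $l\ne k$ contribute at most
\[
C\tau^2n_k^{6\delta_k}\sum_{l\ne k}(n_ln_k)^{-2\delta_l}\le C\tau^2\Bigl(n_k^{-14\delta_k}+\sum_{l>k}4^{-l}\Bigr)\to0 .
\]
By dominated convergence, the values $\pm e_k$ contribute
\[
\int_{-\infty}^1\Bigl[1-\cos\Bigl(\frac\tau{\delta_k}\int_{J_k}g_t(s)\,\mathrm dt\Bigr)\Bigr]\mathrm ds\to\int_{-\infty}^1[1-\cos(\tau g_{d_0}(s))]\,\mathrm ds .
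\]
By Proposition~\ref{prp:cf}, $Z_{n_k}/n_k^{H-3\delta_k}$ converges to an infinitely divisible law with non-zero L\'evy measure. The convergence of types theorem gives (i).

For (ii) and (iii), innovations of probability about $1/n$ must be visible at every sample size $n$. Their effect must then die out at larger sample sizes, where they become frequent. The next proposition arranges this by cancellation.

\begin{prp}\label{prp:con}
Let $\eta$ be a concave $C^1$ function on $[1,\infty)$ with $\eta'(u)\downarrow0$, and put $\eta^*(u)=\eta(u)-u\eta'(u)$. For large real $u$ let $P_u$ be a real polynomial of degree at most $m_u=o(u)$, depending measurably on $u$, such that
\begin{equation}\label{env}
|P_u(x)|+\frac xu|P_u'(x)|\le
\begin{cases}C/(1+u(1-x)),&0\le x\le1,\\ Cx^{Cu},&x\ge1 .\end{cases}
\end{equation}
Suppose that $P_u(e^{-y/u})\to K(y)$ for each $y\in\mathbb R$. Let $U$ be standard exponential. For every sufficiently large $u_0$ there are innovations $\varepsilon_0=\pm e_U\ind_{\{U\ge u_0\}}$ with $e_u\in C^\infty(S)$ and
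\begin{equation}\label{size}
\sup|e_u|\le Cu\exp\bigl(u/2-\eta^*(u)+3m_u\bigr),
\end{equation}
where $C$ does not depend on $u_0$, that have the following property. If $\E R^2<\infty$, then $n^{-H}e^{\eta(\ln n)}Z_n$ converges to the law with characteristic function $e^{-\Psi}$, where
\begin{equation}\label{Psi}
\Psi(\tau)=\int_{\mathbb R}e^y\int_{-\infty}^1\bigl[1-\cos\bigl(\tau(F_y(1-s)-F_y(-s))\bigr)\bigr]\,\mathrm ds\,\mathrm dy<\infty,
\end{equation}
$F_y(r)=e^{-y/2}r^\beta K(y+\ln r)$ for $r>0$, and $F_y(r)=0$ for $r\le0$.
\end{prp}
\begin{proof}
Take a $C^\infty$ function $\kappa\ge0$ supported in $[1,2]$ whose Laplace transform $\chi$ satisfies $\chi(1)=1$. Write $P_u(x)=\sum_kc_{u,k}x^k$ and define
\[
e_u(t)=(1-t)\,u\,e^{u/2-\eta^*(u)}\sum_kc_{u,k}e^k\kappa\bigl(u(t-d_0-\eta'(u))-k\bigr).
\]
Let $u_0$ be so large that, for $u\ge u_0$, this function is supported in $S$ and $\eta'(u)\le\beta$.

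Bernstein's inequality states that a polynomial of degree $m$ bounded by $1$ on $[-1,1]$ is bounded at $\zeta\in\mathbb C$ by the larger of $|\zeta\pm\sqrt{\zeta^2-1}|^m$. Since $|P_u|\le C$ on $[0,1]$, it gives $|P_u(x)|\le Ce^{3m_u}$ on the circle $|x|=3$. Thus $|c_{u,k}|\le Ce^{3m_u}3^{-k}$, and \eqref{size} follows.

Put $K_u(y)=P_u(e^{-y/u})\chi(1+y/u)$. A change of variable gives
\[
\int_Se^{-z(t-d_0)}\frac{e_u(t)}{1-t}\,\mathrm dt=e^{u/2-\eta(u)-\eta'(u)(z-u)}K_u(z-u).
\]
Insert this in \eqref{Lambda} and substitute $u=L-y$. We obtain
\begin{equation}\label{pre}
\Lambda(L,\tau e^{\eta(L)})=\int_{-\infty}^{L-u_0}e^y\int_{-\infty}^1\bigl[1-\cos\bigl(\tau(F_{L,y}(1-s)-F_{L,y}(-s))\bigr)\bigr]\,\mathrm ds\,\mathrm dy,
\end{equation}
where $F_{L,y}(r)=0$ for $r\le0$ and
\[
F_{L,y}(r)=e^{\eta(L)-\eta(u)-\eta'(u)y}\cdot e^{-y/2}r^{\beta-\eta'(u)}K_u(y+\ln r),\qquad r>0 .
\]
The first factor is at most $1$ by concavity. For fixed $y$ it tends to $1$ as $L\to\infty$. So $F_{L,y}(r)\to F_y(r)$, and it remains to dominate the integrand in \eqref{pre}.

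The factor $\chi(1+y/u)$ is at most $e^{-y/u}$ for $y\ge0$ and at most $e^{2|y|/u}$ for $y\le0$. Also $|\chi'|\le2\chi$ on the real line. Since $e^{y/u}+u(e^{y/u}-1)\ge1+y$ for $y\ge0$, condition \eqref{env} gives $|K_u|+|K_u'|\le C\bar K$. Here $\bar K$ is the non-increasing function
\[
\bar K(y)=(1+y)^{-1}\quad(y\ge0),\qquad\bar K(y)=e^{C_1|y|}\quad(y\le0),
\]
with a suitable constant $C_1>0$. Consequently
\begin{align*}
|F_{L,y}(r)|&\le Ce^{-y/2}\bar K(y+\ln r),&&0<r\le2,\\
|F_{L,y}(r+1)-F_{L,y}(r)|&\le Ce^{-y/2}r^{\beta-1}\bar K(y+\ln r),&&r\ge1 .
\end{align*}
Use the first bound for $s\ge-1$ and the second for $s<-1$. For $\tau$ in a bounded set, the integrand in \eqref{pre}, including the factor $e^y$, is then at most a constant times $D(y,1-s)+D(y,-s)\ind_{\{s<0\}}$, where
\[
D(y,r)=\min\bigl(e^y,\ \min(1,r^{2\beta-2})\bar K(y+\ln r)^2\bigr).
\]
With $a(r)=\min(r,r^{2\beta-1})\le1$ and $v=y+\ln r$,
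\[
\int_0^\infty\!\!\int_{\mathbb R}D\,\mathrm dy\,\mathrm dr=\int_0^\infty\frac{\mathrm dr}r\int_{\mathbb R}\min\bigl(e^v,a(r)\bar K(v)^2\bigr)\,\mathrm dv .
\]
Let $\gamma=1/(4C_1+2)$. The last minimum is at most $a(r)(1+v)^{-2}$ for $v\ge0$, and at most $a(r)^\gamma e^{-|v|/2}$ for $v\le0$. So the inner integral is at most $3a(r)^\gamma$, and the outer one converges because $2\beta<1$.

By dominated convergence, $\Lambda(L,\tau e^{\eta(L)})\to\Psi(\tau)$ and $\Psi$ is continuous. As $\eta(L)=o(L)$, Proposition~\ref{prp:cf} applies with $x=\ln n$ and finishes the proof.
\end{proof}

Let $T_k$ be the Chebyshev polynomials. We use two inequalities for a polynomial $P$ of degree at most $m$ with $|P|\le1$ on $[-1,1]$. Markov's inequality states that $|P'|\le m^2$ on $[-1,1]$. Chebyshev's inequality states that $|P(x)|\le T_m(x)$ for $x\ge1$. Moreover $T_m(x)\le x^{m^2}$ for $x\ge1$, because $\cosh mv\le(\cosh v)^{m^2}$.

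\emph{Proof of (ii).} Put
\[
\eta(u)=u\int_u^\infty\bigl(\rho(v)+4v^{2/3}\bigr)v^{-2}\,\mathrm dv .
\]
This is the only place where the convergence of the integral is needed. Differentiation gives $\eta^*(u)=\rho(u)+4u^{2/3}$, and integration by parts gives $\eta'(u)=\int_u^\infty v^{-1}\,\mathrm d\eta^*(v)\downarrow0$.

For $P_u$ we take the low degree approximation of a monomial due to Newman and Rivlin \cite{NR}, in the probabilistic form presented by Sachdeva and Vishnoi \cite{SV}. Let $\lambda=1/\alpha-1/2>0$, $N=\lceil\lambda u\rceil$ and $m_u=u^{2/3}$. Let $W$ be a sum of $N$ independent random signs. The identity $\cos^N\theta=\E\cos W\theta$ means that $x^N=\E T_{|W|}(x)$. Define
\[
P_u(x)=\E\bigl[T_{|W|}(x)\ind_{\{|W|\le m_u\}}\bigr].
\]
By Hoeffding's inequality, $\epsilon_u=P(|W|>m_u)\le2\exp(-m_u^2/(2N))$, which decreases faster than any power of $u$.

On $[0,1]$ we have $|P_u(x)-x^N|\le\epsilon_u$ and $|P_u'(x)-Nx^{N-1}|\le N^2\epsilon_u$. Together with $x^{N-1}\le e^{-(N-1)(1-x)}$, this gives the first line of \eqref{env}. For $x\ge1$ all $T_k(x)$ and $T_k'(x)$ are non-negative. Hence $0\le P_u(x)\le x^N$ and $0\le P_u'(x)\le Nx^{N-1}$, which gives the second line.

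For $x\ge1$ we also have $T_k(x)^2\le T_{2k}(x)=T_k(2x^2-1)$. By the Cauchy--Schwarz inequality,
\[
0\le x^N-P_u(x)\le\epsilon_u^{1/2}(2x^2-1)^{N/2}\le\epsilon_u^{1/2}x^{2N}.
\]
Thus $P_u(e^{-y/u})\to K(y)=e^{-\lambda y}$ for all real $y$.

By \eqref{size}, $\sup|e_u|\le Cu\exp(u/2-\rho(u)-u^{2/3})$. So $\E\sup_t\varepsilon_0^2(t)<\infty$, and $R\le e^U$ if $u_0$ is large. Hence
\[
\E\bigl[R^2\exp\rho(\ln^+R)\bigr]\le C\int_{u_0}^\infty u^2e^{-\rho(u)-2u^{2/3}}\,\mathrm du<\infty .
\]
Finally, $F_y(r)=e^{-y/\alpha}r^{H-1/\alpha}$ for $r>0$. A shift of $y$ in \eqref{Psi} shows that $\Psi(\tau)=\Psi(1)|\tau|^\alpha$, and $0<\Psi(1)<\infty$. So (ii) holds with $b_n=\Psi(1)^{1/\alpha}n^He^{-\eta(\ln n)}$. The last factor is slowly varying because $\eta'\to0$.

\emph{Proof of (iii).} Take $\eta(u)=c\sqrt u$, so that $\eta^*(u)=c\sqrt u/2$. Put $c'=c/8$ and $m=m_u=\lfloor c'\sqrt u\rfloor$, and use the Fej\'er polynomial
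\[
P_u(x)=\frac{1-T_m(x)}{m^2(1-x)}.
\]
On $[-1,1]$, Markov's inequality gives $|T_m'|\le m^2$, hence $|P_u|\le1$, hence $|P_u'|\le m^2$. On the same interval,
\[
|P_u(x)|\le\frac2{m^2(1-x)},\qquad|P_u'(x)|=\frac{|P_u(x)-T_m'(x)/m^2|}{1-x}\le\frac2{1-x}.
\]
Since $m^2/u\to c'^2$, the first line of \eqref{env} follows. The second follows from Chebyshev's inequality applied to $P_u$ and $P_u'/m^2$. From $T_m(\cos\theta)=\cos m\theta$ we get
\[
P_u(e^{-y/u})\to K(y)=\frac{1-\cos(c'\sqrt{2y})}{c'^2y},\qquad y\in\mathbb R,
\]
where $K$ is read as an entire function with $K(0)=1$.

By \eqref{size}, $\E\sup_t\varepsilon_0^2(t)\le C\int_{u_0}^\infty u^2e^{-c\sqrt u/4}\,\mathrm du<\infty$. So $n^{-H}\exp(c\sqrt{\ln n})Z_n$ converges, by Proposition~\ref{prp:con}. The limit is infinitely divisible with non-zero L\'evy measure, hence non-Gaussian. Since it is non-degenerate, $s_n\ge n^{H-o(1)}$, and Proposition~\ref{prp:growth} gives $H_f\ge H$. The reverse inequality holds because $d\ge d_0$.
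\end{proof}

\end{document}
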